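# Γ-convergence of equilibrium problems: from equilibria to trajectories of bounded length

Claude

*Autonomous unpublished manuscript*

*2020 Mathematics Subject Classification.* 49J45, 49J40, 34G25, 91A10, 47J20.

*Key words and phrases.* Equilibrium problems, Γ-convergence, evolution variational inequalities, Nash games, quasi-variational inequalities, penalty methods.

**Abstract.** The Γ-convergence theorem of Hintermüller and Stengl is extended from equilibria to the trajectories of the associated evolution, without convexity, monotonicity or a potential. Under strong Γ-convergence, or weak Γ-convergence with a compact embedding, limits of trajectories of bounded length are parametrized trajectories of the limit problem. Under Mosco-convergence, compactness is not needed if the velocities are uniformly integrable and the initial values converge in norm. The length bound cannot be replaced by a bound on the $p$-variation for any $p>1$. For $\alpha$-Hölder recovery maps and absolutely continuous uniform limits, $p<1+\alpha$ is sufficient and sharp. The results are applied to penalized Nash games and quasi-variational inequalities.

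## 1 Introduction

Nash games and quasi-variational inequalities (abbr.: QVIs) are commonly treated by penalizing or regularizing their constraints. Hintermüller and Stengl [HS21] developed a convergence theory for such approximations. They describe a problem by a functional $\mathcal E(v,u)$ of a *control* $v$ and a *feedback* $u$, and call $u$ an equilibrium if it minimizes $\mathcal E(\cdot,u)$. Their Γ-convergence $\mathcal E_n\to\mathcal E$ combines a lower bound on the diagonal with recovery sequences that may depend on the feedback. Their main result, [HS21, Theorem 11], states that accumulation points of equilibria of $\mathcal E_n$ are equilibria of $\mathcal E$. Related stationary results are found in [LM97], [GP09], [RW19], [KS19] and [CFL26].

Equilibria are the rest points of an evolution, which for convex $\mathcal E(\cdot,u)$ reads
$$u'+\partial_v\mathcal E(u,u)\ni0.$$
It includes gradient play in games and parabolic QVIs. This article shows that the convergence notion of [HS21] controls this evolution, and determines how regular the approximating curves have to be.

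(i) Theorem 6 extends [HS21, Theorem 11], which is the case of length zero, to trajectories of bounded length. In the weak topology it needs a compact embedding, or Mosco-convergence and norm convergence of the curves. The latter follows from norm convergence of the initial values if the velocities are uniformly integrable.

(ii) No bound on the $p$-variation with $p>1$ is sufficient, even for the distance penalization of [HS21] in $\mathbb R^3$. If recovery sequences depend $\alpha$-Hölder continuously on the feedback, then $p<1+\alpha$ suffices for absolutely continuous uniform limits, and $p=1+\alpha$ does not (Theorems 7 and 12).

(iii) Among the functionals on a Hilbert space that are their own strong Γ-limit, Theorem 8 characterizes those for which such limits require no bound.

(iv) For penalizations with semi-continuous data, bounded lengths and convergent initial values give norm compactness in Hilbert spaces after reparametrization. The limit may jump, and its jumps are trajectories of the penalty (Theorem 9).

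Without feedback, convergence of the flows is the subject of Attouch's theorem [Att84] and the Sandier–Serfaty scheme [SS04]. See [EVI26] for a recent metric theory and [BEM19] for non-potential perturbations of gradient systems. These results rely on contractivity or an energy balance. Neither is available here, and Theorem 12 shows that the direct analogue of Attouch's theorem is false.

With feedback, the closest results known to us concern particular classes. State-dependent sweeping processes and their penalization are treated in [KM98] and [JV17], for constraint maps with Lipschitz constant below one and under a compactness condition on the sets. Nonlocal subdifferential evolutions are treated in [KMK09], using Mosco-convergence of the full functionals and energy estimates.

Several tools are borrowed. Passing to the limit under a variation bound is classical for sweeping and reflection problems, as is the interior ball estimate in Proposition 10 (cf. [Mon93], [Cos92]). Resolving jumps by arc length follows [EM06]. The drift in Theorem 12 is the area effect known from [KJ87] and from rough paths [LCL07].

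Section 2 introduces trajectories and their parametrization. Section 3 contains the convergence theorems, followed by the applications to penalized problems.

## 2 Equilibrium Problems and Their Trajectories

Let $U$ be a real reflexive Banach space and $U_{\rm ad}\subseteq U$ non-empty. By a *functional* we mean a map $\mathcal E:U_{\rm ad}\times U_{\rm ad}\to\mathbb R\cup\{+\infty\}$ such that
$$D(u):=\operatorname{dom}\mathcal E(\cdot,u)\ne\emptyset\quad\text{for all }u\in U_{\rm ad}.$$

Velocities are measured in a real Hilbert space $H$, with inner product $(\cdot,\cdot)$ and norm $|\cdot|$, by means of a fixed operator $\iota\in\mathcal L(U,H)$. The main cases are $\iota=\mathrm{id}$ and the embedding $H_0^1(\Omega)\subset L^2(\Omega)$. For curves $u,u_n$ we write $x:=\iota u$ and $x_n:=\iota u_n$. Continuity and closedness in the weak topology are understood sequentially.

**Definition 1.** A point $u\in U_{\rm ad}$ is an *equilibrium* of $\mathcal E$ if $\mathcal E(u,u)\le\mathcal E(v,u)$ for all $v\in U_{\rm ad}$. A curve $u:[0,T]\to U_{\rm ad}$ is a *trajectory* of $\mathcal E$ if $x$ is absolutely continuous and, at almost every time,
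$$\mathcal E(u,u)+(x',x-\iota v)\le\mathcal E(v,u)\quad\text{for all }v\in D(u).\tag{1}$$
Its *length* is $\int_0^T|x'|\,dt$.

The constant trajectories are exactly the equilibria. We record the meaning of (1) for the two problem classes of interest, writing $I_M$ for the indicator function of a set $M$.

### 2.1 Nash Equilibrium Problems

Let $U=H=U_1\times\dots\times U_N$. Player $i$ has the objective $\mathcal J_i$ and the feasible set $C_i(u_{-i})$. Put $C(u):=\prod_iC_i(u_{-i})\subseteq U_{\rm ad}$ and
$$\mathcal J(v,u):=\sum_{i=1}^N\mathcal J_i(v_i,u_{-i}),\qquad\mathcal E(v,u):=\mathcal J(v,u)+I_{C(u)}(v).\tag{2}$$
If each player's problem is convex with a differentiable objective, then (1) is the projected gradient play
$$-u_i'\in\nabla_i\mathcal J_i(u)+N_{C_i(u_{-i})}(u_i),\qquad i=1,\dots,N.$$

### 2.2 Quasi-Variational Inequalities

Let $A\in\mathcal L(U,U^*)$ be coercive, with symmetric part $A_{\rm sym}$ and anti-symmetric part $A_{\rm anti}$. For $f:U\to U^*$ put
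$$\mathcal J(v,u):=\tfrac12\langle A_{\rm sym}v,v\rangle+\langle A_{\rm anti}u-f(u),v\rangle.\tag{3}$$
If $C:U\rightrightarrows U$ has convex values, the trajectories of $\mathcal J(v,u)+I_{C(u)}(v)$ solve the parabolic QVI
$$f(u)\in\iota^*x'+Au+N_{C(u)}(u).$$

### 2.3 Parametrization and Compactness

Limits of trajectories may jump. To retain the path taken during a jump, we treat time as an additional unknown.

**Definition 2.** A pair $(\theta,u):[a,b]\to\mathbb R\times U_{\rm ad}$ is a *parametrized trajectory* of $\mathcal E$ if $\theta$ and $x$ are absolutely continuous, $\theta$ is non-decreasing, and almost everywhere
$$\theta'\,\mathcal E(u,u)+(x',x-\iota v)\le\theta'\,\mathcal E(v,u)\quad\text{for all }v\in D(u),\tag{4}$$
where $0\cdot\infty:=0$.

Trajectories correspond to $\theta(s)=s$. We say that curves $u_n$ converge *(weakly) continuously* to $u$ if $s_n\to s$ implies $u_n(s_n)\to u(s)$ (resp. $u_n(s_n)\rightharpoonup u(s)$). This property passes to subsequences.

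**Lemma 3.**

*(i) A trajectory $u$ on $[0,T]$ of length $\ell$ admits a time change $\theta:[0,1]\to[0,T]$, increasing and onto, such that $(\theta,u\circ\theta)$ is a parametrized trajectory and $\theta$, $x\circ\theta$ are $(T+\ell)$-Lipschitz.*

*(ii) Let $\iota$ be injective and $U_{\rm ad}$ weakly closed. Let $u_n:[a,b]\to U_{\rm ad}$ be uniformly bounded in $U$, with $x_n$ absolutely continuous and $(x_n')$ uniformly integrable. Then a subsequence converges weakly continuously to a weakly continuous curve $u$ in $U_{\rm ad}$, and $x$ is absolutely continuous.*

*Proof.* (i) Let $\theta$ be the inverse of
$$\sigma(t):=\frac{1}{T+\ell}\Big(t+\int_0^t|x'|\Big).$$
The Lipschitz bounds follow directly. As $\sigma$ is absolutely continuous, it maps null sets to null sets. Hence, for almost every $s$, both $\sigma$ and $x$ are differentiable at $t=\theta(s)$ and (1) holds there. Multiplication by $\theta'(s)=1/\sigma'(t)>0$ gives (4).

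(ii) Choose a subsequence along which $x_n(s)$ converges weakly on a countable dense set. By equicontinuity there is a curve $x$ with $x_n(s_n)\rightharpoonup x(s)$ whenever $s_n\to s$. It is absolutely continuous by uniform integrability and weak lower semi-continuity of the norm.

Every weak accumulation point $w$ of the bounded sequence $u_n(s_n)$ lies in $U_{\rm ad}$ and satisf $\iota w=x(s)$. It is therefore unique, and we call it $u(s)$. The same uniqueness argument shows that $u$ is weakly continuous. □

## 3 Γ-Convergence of Equilibrium Problems

We use the concepts of [HS21, Definitions 8 and 9].

**Definition 4.** The functionals $\mathcal E_n$ are *strongly (weakly) Γ-convergent* to $\mathcal E$ if the following holds for every sequence $u^n\to u$ ($u^n\rightharpoonup u$) in $U_{\rm ad}$:

(i) $\mathcal E(u,u)\le\liminf_n\mathcal E_n(u^n,u^n)$.

(ii) Each $v\in U_{\rm ad}$ has a recovery sequence $v^n\to v$ ($v^n\rightharpoonup v$) in $U_{\rm ad}$ with $\limsup_n\mathcal E_n(v^n,u^n)\le\mathcal E(v,u)$.

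*Mosco-convergence* is weak Γ-convergence with strongly convergent recovery sequences. We call the convergence *admissible* if the recovery sequences can be chosen with $\iota v^n\to\iota v$ in $H$.

Strong Γ-convergence and Mosco-convergence are always admissible. So is weak Γ-convergence if $\iota$ is compact. All these notions pass to subsequences.

The constant sequence $\mathcal E_n=0$ on $\mathbb R\times\mathbb R$ converges to every non-negative functional that vanishes on the diagonal, for instance to $\sin^2(v-u)$. Thus limits need not inherit (quasi-)convexity, a point left open in [HS21, Section 3]. Our definition of trajectories does not presuppose it.

We first turn Definition 4 into a statement that is locally uniform in time.

**Lemma 5.** *Let $\mathcal E_n$ be admissibly (weakly) Γ-convergent to $\mathcal E$, and let $u_n$ converge (weakly) continuously to $u:[a,b]\to U_{\rm ad}$. Fix $s\in[a,b]$ and put $\bar u:=u(s)$. Let $v\in D(\bar u)$, $\varepsilon>0$ and a real number $c<\mathcal E(\bar u,\bar u)$ be given. Then there are $h>0$ and $n_0$ such that, for all $n\ge n_0$ and $r\in[a,b]$ with $|r-s|\le h$,*
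$$\mathcal E_n(u_n(r),u_n(r))\ge c,$$
*and some $w\in U_{\rm ad}$, depending on $n$ and $r$, satisfies*
$$|\iota(w-v)|\le\varepsilon,\qquad\mathcal E_n(w,u_n(r))\le\mathcal E(v,\bar u)+\varepsilon.$$

*Proof.* Otherwise one of the two assertions fails along indices $n_1<n_2<\dots$ at points $r_k\to s$. Put $s_{n_k}:=r_k$, and $s_n:=s$ for the remaining indices. Then $u^n:=u_n(s_n)$ converges (weakly) to $\bar u$ and contradicts Condition (i), or Condition (ii) with an admissible recovery sequence. □

The following is our main result.

**Theorem 6 (Convergence of trajectories).** *Let $\mathcal E_n$ be admissibly (weakly) Γ-convergent to $\mathcal E$. Let $(\theta_n,u_n)$ be parametrized trajectories of $\mathcal E_n$ on $[a,b]$ with*
$$\sup_n\int_a^b|x_n'|\,ds<\infty.$$
*Assume that $\theta_n\to\theta$ pointwise and that $u_n$ converges (weakly) continuously to $u:[a,b]\to U_{\rm ad}$, where $\theta$ and $x$ are absolutely continuous.*

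*(i) If $\delta(s):=\lim_n\frac12|x_n(s)-x(s)|^2$ exists for all $s$, then $\delta$ has bounded variation and almost everywhere*
$$\delta'+\theta'\,\mathcal E(u,u)+(x',x-\iota v)\le\theta'\,\mathcal E(v,u)\quad\text{for all }v\in D(u).\tag{5}$$

*(ii) If $x_n(s)\to x(s)$ in $H$ for all $s$, then $(\theta,u)$ is a parametrized trajectory of $\mathcal E$. This hypothesis is automatic in the strong case and for compact $\iota$.*

*(iii) Suppose that $(x_n')$ is uniformly integrable, that $x_n(a)\to x(a)$, and that $u(s)\in D(u(s))$ for almost every $s$ with $\theta'(s)=0$. Then $x_n\to x$ uniformly in the norm of $H$, and (ii) applies.*

*Proof.* Put $\lambda_n(s):=\int_a^s|x_n'|$ and $\delta_n:=\frac12|x_n-x|^2$. The curves $x_n$ are uniformly bounded, so
$$|\delta_n'|\le K(|x_n'|+|x'|)\tag{6}$$
with $K$ independent of $n$.

(i) By (6), $\delta$ has bounded variation. By Helly's selection theorem we may assume that $\lambda_n$ converges pointwise to a non-decreasing function $\lambda$.

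Let $s\in(a,b)$ be a point at which $\theta,x,\lambda,\delta$ are differentiable. This excludes a null set that does not depend on $v$. Fix $\bar u,v,\varepsilon,c$ as in Lemma 5 and test (4) with the points $w$ provided there. For large $n$, almost everywhere on $[s,s+h]$,
$$(x_n',x_n-\iota v)+\theta_n'\big(c-\mathcal E(v,\bar u)-\varepsilon\big)\le(x_n',\iota(w-v))\le\varepsilon|x_n'|.\tag{7}$$
The outer terms do not involve $w$, so no measurable choice of $w$ is required.

Since $x_n(r)\rightharpoonup x(r)$, we have
$$\tfrac12|x_n(r)-\iota v|^2\to g(r):=\tfrac12|x(r)-\iota v|^2+\delta(r).$$
Integrating (7) over $[s,t]$, with $t>s$ close to $s$, and letting $n\to\infty$ gives
$$g(t)-g(s)+(\theta(t)-\theta(s))\big(c-\mathcal E(v,\bar u)-\varepsilon\big)\le\varepsilon(\lambda(t)-\lambda(s)).$$
Divide by $t-s$ and let $t\downarrow s$. As $\lambda'(s)$ is finite, we may then let $\varepsilon\downarrow0$. This yields
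$$\delta'(s)+(x'(s),x(s)-\iota v)+\theta'(s)\,c\le\theta'(s)\,\mathcal E(v,\bar u).$$
Finally, $c\uparrow\mathcal E(\bar u,\bar u)$ gives (5).

(ii) This is (i) with $\delta=0$.

(iii) By (6), every subsequence of $(\delta_n)$ has a further subsequence converging uniformly to an absolutely continuous function $\delta\ge0$ with $\delta(a)=0$. Apply (i) along it.

Where $\theta'>0$, inequality (5) forces $\mathcal E(u,u)<\infty$, because $D(u)$ is non-empty. Together with the hypothesis, this gives $u(s)\in D(u(s))$ almost everywhere. We may therefore choose $v=u(s)$ in (5), which gives $\delta'\le0$ almost everywhere. Hence $\delta=0$. As the subsequence was arbitrary, $\delta_n\to0$ uniformly. □

Constant curves with $\theta_n(s)=s$ and $\iota=0$ recover both the strong and the weak version of [HS21, Theorem 11]. More generally, a point is an equilibrium of $\mathcal E$ as soon as trajectories of bounded length on a fixed time interval collapse to it in the sense of (ii). The $\mathcal E_n$ need not have equilibria for this.

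The last hypothesis in (iii) is void for ordinary trajectories. Absolute continuity of the limit is automatic after the time change of Lemma 3(i), and Lemma 3(ii) supplies convergent subsequences. Norm convergence of the initial values cannot be omitted. Indeed, for $\mathcal E(v,u)=|v|$ on $\ell^2$, the trajectories $(1-t/\sqrt2)(e_1+e_n)$, $t\in[0,1]$, converge weakly to a curve of speed $1/\sqrt2$ instead of $1$.

Next, we trade regularity of the trajectories against regularity of the recovery sequences. The $p$-variation of a curve is
$$\operatorname{var}_p(x;[s,t]):=\sup\Big(\sum_k|x(t_{k+1})-x(t_k)|^p\Big)^{1/p},$$
the supremum being taken over partitions of $[s,t]$. We use the Young–Loève inequality (see [LCL07, Chapter 1]). If $x$ is absolutely continuous, $y$ is continuous, $p,q\ge1$ and $1/p+1/q>1$, then
$$\Big|\int_s^t(x',y-y(s))\,dr\Big|\le C_{p,q}\operatorname{var}_p(x;[s,t])\operatorname{var}_q(y;[s,t]).\tag{8}$$

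**Theorem 7 (Hölder continuous recovery).** *Let $\mathcal E_n$ be (weakly) Γ-convergent to $\mathcal E$, and let $0<\alpha\le1$. Assume that for every $\bar u\in U_{\rm ad}$ and $v\in D(\bar u)$ there are maps $R_n:U_{\rm ad}\to U_{\rm ad}$ and a constant $K$ with the following properties:*

*(i) $|\iota(R_n(w)-R_n(\tilde w))|\le K|\iota(w-\tilde w)|^\alpha$ whenever $|\iota(w-\bar u)|\le1$ and $|\iota(\tilde w-\bar u)|\le1$.*

*(ii) If $u^n$ converges (weakly) to $\bar u$, then $\iota R_n(u^n)\to\iota v$ and $\limsup_n\mathcal E_n(R_n(u^n),u^n)\le\mathcal E(v,\bar u)$.*

*Let trajectories $u_n$ of $\mathcal E_n$ converge (weakly) continuously to $u:[0,T]\to U_{\rm ad}$, with $x_n\to x$ uniformly and $x$ absolutely continuous. If $\sup_n\operatorname{var}_p(x_n;[0,T])<\infty$ for some $1\le p<1+\alpha$, then $u$ is a trajectory of $\mathcal E$. If $K=0$ can always be chosen, no variation bound is needed.*

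*Proof.* Put $\lambda_n(t):=\operatorname{var}_p(x_n;[0,t])^p$. Concatenation of partitions shows
$$\operatorname{var}_p(x_n;[s,t])^p\le\lambda_n(t)-\lambda_n(s).$$
Pass to a subsequence with $\lambda_n\to\lambda$ pointwise, and fix $s\in(0,T)$ at which $x$ and $\lambda$ are differentiable.

Take $\bar u,v,\varepsilon,c$ as before and put $y_n(r):=\iota R_n(u_n(r))$. By (ii), the proof of Lemma 5 applies with $w=R_n(u_n(r))$. Hence the first inequality in (7) holds with $\theta_n'=1$ and right-hand side $(x_n',y_n-\iota v)$.

For $t$ close to $s$ and large $n$, property (i) gives $\operatorname{var}_{p/\alpha}(y_n;[s,t])\le K\operatorname{var}_p(x_n;[s,t])^\alpha$. By (8),
$$\int_s^t(x_n',y_n-\iota v)\,dr\le|x_n(t)-x_n(s)|\,|y_n(s)-\iota v|+CK\big(\lambda_n(t)-\lambda_n(s)\big)^{(1+\alpha)/p}.$$
The right-hand side tends to $CK(\lambda(t)-\lambda(s))^{(1+\alpha)/p}$. This is $o(t-s)$, since the exponent exceeds one. We conclude as in Theorem 6(i), with $\delta=0$. If $K=0$, then $y_n$ is constant near $s$, and neither $\lambda_n$ nor (8) is needed. □

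The next result decides when the limit functional alone makes a bound superfluous.

**Theorem 8 (Unconditional convergence).** *Let $U_{\rm ad}=U=H$ and $\iota=\mathrm{id}$. Assume that the constant sequence $\mathcal E$ is strongly Γ-convergent to $\mathcal E$. The following are equivalent:*

*(i) For every $u\in U$, either $D(u)=\{u\}$, or finitely many vectors $v-u$ with $v\in D(u)$ span $U$.*

*(ii) For every $f\in U$ and every sequence $\mathcal E_n$ that is strongly Γ-convergent to $\mathcal E$, each absolutely continuous uniform limit of trajectories of $\mathcal E_n(v,u)-(f,v)$ is a trajectory of $\mathcal E(v,u)-(f,v)$.*

*If $\mathcal E$ is convex in the control, the equivalence remains true when (ii) is restricted to $\mathcal E_n$ that are convex in the control.*

*Proof.* (i)⇒(ii). The linear term affects neither the domains nor the Γ-convergence, so let $f=0$. Denote the trajectories by $u_n$ and their limit by $u$. Inequality (1) is trivial at times with $D(u(s))=\{u(s)\}$.

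Consider any other time $s$ and put $\bar u:=u(s)$. Choose $v_1,\dots,v_d\in D(\bar u)$ such that the vectors $e_j:=v_j-\bar u$ span $U$. There is $m>0$ with $\sum_j|(\xi,e_j)|\ge m|\xi|$ for all $\xi$. Put $\varepsilon:=m/(4d)$.

By Lemma 5 and uniform convergence, there is $M\ge0$ such that, for $r$ near $s$ and large $n$, we find points $w_j$ with
$$|w_j-u_n(r)-e_j|\le\varepsilon,\qquad\mathcal E_n(w_j,u_n(r))-\mathcal E_n(u_n(r),u_n(r))\le M.$$
Testing (1) with $w_j$ gives $(u_n',e_j)\ge-M-\varepsilon|u_n'|$. Consequently,
$$m|u_n'|\le\sum_j|(u_n',e_j)|\le\Big(u_n',\sum_je_j\Big)+2dM+\frac m2|u_n'|.$$
Integration shows that the lengths are bounded on a neighborhood of $s$, so Theorem 6(ii) applies there. Countably many such neighborhoods cover all times of this kind.

(ii)⇒(i). Suppose that (i) fails at $\bar u$. Then there is $v_0\in D(\bar u)\setminus\{\bar u\}$, and $\dim U\ge2$. Choose $f$ as a large positive multiple of $v_0-\bar u$, so that $\bar u$ is not an equilibrium of $\mathcal E(v,u)-(f,v)$.

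There are unit vectors $\nu_n$ with $(\nu_n,v-\bar u)\to0$ for all $v\in D(\bar u)$. In finite dimensions take a fixed normal to the span of $D(\bar u)-\bar u$, and otherwise take an orthonormal sequence. Pick unit vectors $\eta_n\perp\nu_n$. Let $\Delta_n$ be the closed polygon with the successive vertices
$$\bar u,\qquad\bar u+\frac{\nu_n}{n}+\frac{\eta_n}{n^2},\qquad\bar u+\frac{2\nu_n}{n}.$$
For $w\in\Delta_n$ let $\tau_n(w)$ be the outgoing unit tangent. It lies within $1/n$ of $\nu_n$ or $-\nu_n$. Define
$$\mathcal E_n(v,w):=\begin{cases}n+(f-n^2\tau_n(w),v-w),&w\in\Delta_n,\\ \mathcal E(v,w),&w\notin\Delta_n.\end{cases}$$
These functionals are convex in the control if $\mathcal E$ is.

To verify Γ-convergence, let $u^n\to u$. The indices with $u^n\notin\Delta_n$ are covered by the assumption on $\mathcal E$. If there are infinitely many other indices, then $u=\bar u$, and along them $\mathcal E_n(u^n,u^n)=n$. For $v\in D(\bar u)$ put, along these indices,
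$$v^n:=v+\big(|(\tau_n(u^n),v-u^n)|+n^{-1/2}\big)\tau_n(u^n).$$
Then $v^n\to v$ and $\mathcal E_n(v^n,u^n)\le n-n^{3/2}+O(1)$. For $v\notin D(\bar u)$ take $v^n=v$. This proves Γ-convergence.

The curve that runs around $\Delta_n$ with velocity $n^2\tau_n$ satisfies (1), with equality, for $\mathcal E_n(v,u)-(f,v)$. These curves converge uniformly to the constant $\bar u$, which contradicts (ii). □

### 3.1 Application to Penalized Nash Equilibrium Problems

Call a real-valued functional $\mathcal F$ *regular* if $u\mapsto\mathcal F(u,u)$ is weakly lower semi-continuous and
$$v^n\to v,\quad u^n\rightharpoonup u\quad\Longrightarrow\quad\limsup_n\mathcal F(v^n,u^n)\le\mathcal F(v,u).$$
The constant sequence $\mathcal F$ is then Mosco-convergent to $\mathcal F$. A map $C:U_{\rm ad}\rightrightarrows U_{\rm ad}$ is *completely lower semi-continuous* if, for $u^n\rightharpoonup u$, every $v\in C(u)$ is the strong limit of points $v^n\in C(u^n)$.

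Under the assumptions of [HS21, Theorem 12], the functional $\mathcal J$ in (2) is regular. For the penalty, regularity adds upper semi-continuity to those assumptions. This holds for $\operatorname{dist}(v,C(u))$ and its square by complete lower semi-continuity. We state the next theorem for a general $\mathcal J$, so that it also covers QVIs.

**Theorem 9 (Convergence of penalized trajectories).** *Let $\iota$ be injective, $U_{\rm ad}$ weakly closed and $0<\gamma_n\to\infty$. Assume the following:*

*(i) The map $C$ has non-empty values and is completely lower semi-continuous.*

*(ii) The functionals $\mathcal J$ and $\pi\ge0$ are regular, and $\pi(v,u)=0$ if and only if $v\in C(u)$.*

*Consider trajectories of $\mathcal E_n:=\mathcal J+\gamma_n\pi$ on $[0,T]$ that are uniformly bounded in $U$, have bounded lengths, and whose initial values converge in $H$. Let $(\theta_n,u_n)$ be their parametrizations from Lemma 3(i).*

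*Then, along a subsequence, $\theta_n\to\theta$ uniformly, $u_n$ converges weakly continuously to a curve $u$, and $x_n\to x$ uniformly in norm. The limit has the following properties:*

*(a) The pair $(\theta,u)$ is a parametrized trajectory of $\mathcal E(v,u):=\mathcal J(v,u)+I_{C(u)}(v)$.*

*(b) The set $O:=\{s:u(s)\notin C(u(s))\}$ is relatively open. On every compact interval $S\subset O$ the time $\theta$ is constant, and $(\Lambda,u)$ is a parametrized trajectory of $\pi$ for some Lipschitz function $\Lambda$.*

*Proof.* As in [HS21, Theorem 12], $\mathcal E_n$ is Mosco-convergent to $\mathcal E$. Indeed, let $u^n\rightharpoonup u$. The diagonal lower bound follows from that of $\mathcal J$, because $\gamma_n\pi(u^n,u^n)\to\infty$ if $u\notin C(u)$. Recovery sequences are supplied by (i).

Lemma 3 and the Arzelà–Ascoli theorem give a subsequence with a limit $(\theta,u)$. We may also assume that $\frac12|x_n-x|^2$ converges uniformly to a Lipschitz function $\delta$. Note that $\delta(0)=0$. The set $O$ is relatively open, since $s\mapsto\pi(u(s),u(s))$ is lower semi-continuous. Almost everywhere outside $O$, the choice $v=u(s)$ in (5) gives $\delta'\le0$.

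On $O$ this choice is not available, and we change the time scale. Let $S\subset O$ be a compact interval and $s\in S$. Apply Lemma 5 to $\mathcal E_n$ and to the constant sequences $\mathcal J$ and $\pi$. We obtain $c,M>0$ such that, for $r$ near $s$ and large $n$,
$$\pi(u_n(r),u_n(r))\ge c,\qquad\mathcal J(u_n(r),u_n(r))\ge-M,$$
and some $w$ satisfies $|\iota w|\le M$ and $\mathcal E_n(w,u_n(r))\le M$. Inequality (4) then gives, almost everywhere near $s$,
$$c\,\gamma_n\theta_n'\le2M\theta_n'+|x_n'|\,(|x_n|+M).$$
The right-hand side is uniformly bounded. By compactness of $S$, the functions
$$\Lambda_n:=\gamma_n\big(\theta_n-\theta_n(\min S)\big)$$
are equi-Lipschitz on $S$. Hence $\theta$ is constant on $S$, and $\Lambda_n\to\Lambda$ uniformly along a further subsequence.

The pair $(\Lambda_n,u_n)$ is a parametrized trajectory of $\pi+\gamma_n^{-1}\mathcal J$. By regularity, these functionals are Mosco-convergent to $\pi$, with constant recovery sequences. Theorem 6(i) therefore yields, almost everywhere on $S$ and with the same function $\delta$,
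$$\delta'+\Lambda'\pi(u,u)+(x',x-\iota v)\le\Lambda'\pi(v,u)\quad\text{for all }v\in U_{\rm ad}.\tag{9}$$
Since $\pi$ is finite, we may now take $v=u(s)$ and obtain $\delta'\le0$.

Countably many intervals $S$ cover $O$. Thus $\delta'\le0$ almost everywhere on $[0,1]$, and $\delta=0$. Assertions (a) and (b) follow from (5) and (9). □

A uniform Slater point provides the length bound. No smallness of the coupling between the players is needed.

**Proposition 10.** *Let $U=H$, $\iota=\mathrm{id}$, and let $U_{\rm ad}$ be closed and convex with finite diameter $R$. Assume that there are $M,\rho>0$ and $v_0\in U_{\rm ad}$ such that, for every $u\in U_{\rm ad}$:*

*(i) $\mathcal J(\cdot,u)$ is $M$-Lipschitz on $U_{\rm ad}$.*

*(ii) $\pi(\cdot,u)$ extends to a continuous convex function $U\to[0,\infty)$ that vanishes on the ball $B_\rho(v_0)$.*

*Then, for every $\gamma>0$, each trajectory of $\mathcal J+\gamma\pi$ on $[0,T]$ has length at most $MT+\rho^{-1}(\frac12R^2+MRT)$.*

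*Proof.* By (1) and (i), at almost every time $u$ minimizes the convex function
$$v\mapsto M|v-u|+\gamma\pi(v,u)+(u',v)$$
on $U_{\rm ad}$. The sum rule gives $-u'=g+\xi+\eta$ with $|g|\le M$, $\xi\in\gamma\,\partial_v\pi(u,u)$ and $\eta\in N_{U_{\rm ad}}(u)$.

Since $u(t\pm h)\in U_{\rm ad}$, we have $(\eta,u')=0$, and hence $|u'|\le M+|\xi|$. By (ii), $(\xi,v-u)\le0$ for all $v\in B_\rho(v_0)$. Using $(\eta,u-v_0)\ge0$, we get
$$\rho(|u'|-M)\le\rho|\xi|\le(\xi,u-v_0)\le-\frac{d}{dt}\tfrac12|u-v_0|^2+MR.$$
Integration of the outer terms proves the bound. □

Consider, for example, a game with player-specific state constraints (cf. [HS13]). Let $\Omega$ be a bounded domain, and let the controls satisfy $a_i\le u_i\le b_i$ in $L^2(\Omega)$. The state is $y(u)=\sum_jS_ju_j$, with compact, linear, order-preserving operators $S_j:L^2(\Omega)\to C(\overline\Omega)$. Player $i$ minimizes
$$\tfrac12\|y-y_d^i\|_{L^2}^2+\tfrac{\alpha_i}2\|u_i\|_{L^2}^2\quad\text{subject to }y\ge\psi_i,$$
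where $\alpha_i\ge0$ and $\psi_i\in C(\overline\Omega)$. Take
$$\pi(v,u):=\tfrac12\sum_i\|(\psi_i-y(v_i,u_{-i}))^+\|_{L^2}^2,$$
and suppose that $y(b_i,a_{-i})\ge\psi_i+\varepsilon$ for some $\varepsilon>0$ and all $i$.

Convex combinations with $b=(b_1,\dots,b_N)$ show that $C$ is completely lower semi-continuous, and Proposition 10 applies with $v_0=b$. Theorem 9 thus holds for every sequence of penalized trajectories with norm convergent initial values.

Jumps do occur under the assumptions of Proposition 10, even from feasible initial values. Take
$$U_{\rm ad}=[-1,3],\qquad\mathcal J(v,u)=-v,\qquad\pi(v,u)=\tfrac12\big((\min\{2u,1\}-v)^+\big)^2.$$
The trajectory starting at $-\frac12$ reaches $0$ at time $\frac12$. It then crosses the infeasible interval $(0,1)$ in time $2\gamma^{-1}\log(1+\gamma/2)$, which tends to zero.

### 3.2 Application to Penalized Quasi-Variational Inequalities

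**Corollary 11.** *Let $U_{\rm ad}=U$ and let $\iota$ be injective. Let $\mathcal J$ be given by (3), with $f$ completely continuous. Let $C$ be completely lower semi-continuous, with non-empty values and a weakly closed graph. Let $\pi(v,u)$ be $\operatorname{dist}(v,C(u))$ or its square, and $0<\gamma_n\to\infty$. Then assumptions (i) and (ii) of Theorem 9 hold.*

*Suppose in addition that $C(u)=C_0+\Phi(u)$, where $\Phi:U\to U$ is completely continuous and*
$$|\iota(\Phi(w)-\Phi(\tilde w))|\le K|\iota(w-\tilde w)|^\alpha\quad\text{for all }w,\tilde w\in U.$$
*Then $\mathcal J+\gamma_n\pi$ also satisfies assumptions (i) and (ii) of Theorem 7.*

*Proof.* The function $\mathcal J(u,u)=\frac12\langle A_{\rm sym}u,u\rangle-\langle f(u),u\rangle$ is weakly lower semi-continuous. Moreover, $\mathcal J(v^n,u^n)\to\mathcal J(v,u)$ if $v^n\to v$ and $u^n\rightharpoonup u$.

The distance is weakly lower semi-continuous under the stated assumptions on $C$ by [HS21, end of Section 3.1]. Its upper semi-continuity was noted above. For the last assertion take $R_n(w):=v+\Phi(w)-\Phi(\bar u)\in C(w)$. □

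Finally, we show that the variation bounds in Theorems 6 and 7 are optimal. The example satisfies the assumptions of [HS21, Theorem 14], so the stationary convergence theorem applies to it.

**Theorem 12 (Sharpness).** *Let $U_{\rm ad}=U=H=\mathbb R^3$, $\iota=\mathrm{id}$, and let $\mathcal J$ be given by (3) with $A=f=\mathrm{id}$. There are lower semi-continuous maps $C$ with closed graph, whose values are affine lines, with the following property.*

*For every sequence $\gamma_n\to\infty$ and large $n$, the functional $\mathcal J(v,u)+\gamma_n\operatorname{dist}(v,C(u))$ has a trajectory $u_n$ on $[0,1]$ of length $\gamma_n$. These trajectories converge uniformly to a smooth curve that is not a trajectory of $\mathcal J(v,u)+I_{C(u)}(v)$.*

*Moreover, either of the following can be arranged:*

*(i) The $u_n$ have uniformly bounded $p$-variation for every $p>1$.*

*(ii) For a prescribed $\alpha\in(0,1]$, assumptions (i) and (ii) of Theorem 7 hold, and the $u_n$ have uniformly bounded $(1+\alpha)$-variation.*

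*Proof.* Write $u=(y,z)\in\mathbb R^2\times\mathbb R$ and $y^\perp:=(-y_2,y_1)$. Let $\omega$ be continuous and strictly increasing on $[0,\infty)$, with $\omega(0)=0$. Put
$$a(y):=\omega(|y|)\frac{y^\perp}{|y|},\qquad d(y):=(-a(y),1),\qquad b(y):=\big(y^\perp,|y|\,\omega(|y|)\big),$$
with $a(0):=0$, and define
$$C(u):=u+b(y)+\mathbb R\,d(y).$$
Since $b,d$ are continuous and $|d|\ge1$, the projection $P_{C(u)}v$ is jointly continuous in $(v,u)$. Thus $C$ is lower semi-continuous and has a closed graph.

As $b(y)\perp d(y)$, we have $P_{C(u)}u=u+b(y)$. The gradient of $\mathcal J(\cdot,u)$ vanishes at $u$. By convexity in the control, the trajectories with $y\ne0$ are therefore the solutions of
$$u'=\gamma_n\frac{b(y)}{|b(y)|}.$$
For large $n$ choose $r_n>0$ with $\omega_n:=\omega(r_n)=(\gamma_n^2-1)^{-1/2}$. Then $r_n\to0$ and $\sqrt{1+\omega_n^2}=\gamma_n\omega_n$. Hence
$$u_n(t):=\Big(r_n\cos\frac{t}{r_n\omega_n},\ r_n\sin\frac{t}{r_n\omega_n},\ t\Big)$$
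is a trajectory of speed $\gamma_n$. It converges uniformly to $u(t)=(0,0,t)$.

The set $C(u(t))$ is the third coordinate axis. For $v=u(t)-e_3$ we find
$$\mathcal J(u,u)+(u',u-v)-\mathcal J(v,u)=\tfrac12>0.$$
So $u$ violates (1) at every time.

The first two components $y_n$ of $u_n$ satisfy $|y_n(t)-y_n(s)|\le\min\{2r_n,|t-s|/\omega_n\}$. Consequently,
$$\operatorname{var}_p(y_n;[0,1])^p\le\frac{(2r_n)^{p-1}}{\omega(r_n)}.$$
The choice $\omega(r)=1/\log(e+1/r)$ proves (i).

For $\omega(r)=r^\alpha$ the right-hand side is bounded at $p=1+\alpha$. In this case $b$ and $d$ are $\alpha$-Hölder continuous on bounded sets. The same is then true of the recovery maps $R_n(w):=P_{C(w)}v$, on which the penalty vanishes. This proves (ii). □

## 4 Conclusion

The Γ-convergence of [HS21] governs trajectories as well as equilibria, provided their lengths stay bounded and the topological conditions of Theorem 6 hold. The bound compensates for the dependence of recovery sequences on the feedback. It is optimal in the scale of $p$-variations, and $\alpha$-Hölder recovery maps relax it exactly to $p<1+\alpha$.

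For penalized games that satisfy Theorem 9 and have a uniform Slater point as in Proposition 10, the bound is automatic. There we obtain norm convergence along subsequences, including a description of the jumps. Uniqueness of the limit trajectory is not asserted.
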